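# Optimal Sparsity of $I+S$ Preconditioners for Gauss–Seidel and Underrelaxed SOR Methods on Elliptic $L$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Preconditioners $P=I+S$ with $S\ge0$, for which $PA$ is again an $L$-matrix, are widely used to accelerate the SOR method with $0<\omega\le1$. The best acceleration they can give is studied for self-adjoint, uniformly elliptic $(2d+1)$-point Dirichlet problems on a cubic grid with $n=m^d$ unknowns. The optimum is taken over all sparsity patterns, entries and orderings. The least number of nonzeros of $P$ that gives spectral radius at most $1/2$ has exact order $n\log^2n$ for $d=2$, $n^{4/3}$ for $d=3$, and $n^{3/2}$ for every $d\ge4$. With $s$ nonzeros per row on average, the best value of $1-\rho$ has exact order $\min(1,s^2/m^2)$ for $d=3$ and $\min(1,s^{4/d}/m^2)$ for $d\ge4$. Two explicit preconditioners attain these orders. Their optimality follows from an inequality for symmetrizable $M$-matrices that extends Varga's bound $\rho_{GS}\ge\rho_J^2$ to preconditioned iterations.

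**Keywords** Spectral radius, Preconditioner, $L$-matrix, Mesh-independent convergence, Random walk

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=I-L-U=I-B, \tag{1}$$

where $L,U\ge0$ are strictly lower and strictly upper triangular and $\rho(B)<1$. Thus $A$ is an $L$-matrix (positive diagonal, nonpositive off-diagonal entries) and a nonsingular $M$-matrix. When (1) is an elliptic difference equation with $m$ grid points in each direction, the Gauss–Seidel method has $1-\rho$ of order $m^{-2}$.

A standard remedy is to multiply (1) by a sparse matrix $P=I+S$. Call $P$ *admissible* if $S\ge0$ has zero diagonal and $PA$ is an $L$-matrix. Milaszewicz [1] took $S$ from a column of $B$, and Gunawardena, Jain and Snyder [2] took it from the superdiagonal. Ndanusa and Adeboye [3] combined these choices and compared two preconditioned SOR iterations with SOR for $0<\omega\le1$. Further patterns and general classes are treated in [4–6].

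These comparison theorems show that the spectral radius decreases. They leave open how large a decrease is possible at a given cost, and whether any $S$ can compete with Young's optimal overrelaxation [7]. This paper addresses both questions for self-adjoint, uniformly elliptic $(2d+1)$-point problems on a cube, with admissible $P$ and $0<\omega\le1$.

- The number of nonzeros necessary and sufficient for mesh-independent convergence is found up to a constant factor in every dimension $d\ge2$ (Theorem 3.4).
- For $d\ge3$, the whole trade-off between sparsity and rate is found up to constant factors (Theorem 3.3). For $d=2$ the intermediate part of this trade-off is only bracketed.
- Once the matrices are set up, a suitable $S$ beats optimal SOR in order of work for $d=2,3$. No admissible $S$ does so for $d\ge4$ (Corollary 3.2).

The closest quantitative results appear to be the following. Varga [8] proved $\rho_{GS}\ge\rho_J^2$ for symmetric $B\ge0$ in every ordering, which is the case $S=0$ of Theorem 3.1. Parter and Steuerwalt [9] found the rates of block methods with prescribed blocks. The inverse triangular factor from nested dissection is admissible and gives $\rho=0$, but has order $n^{3/2}$ nonzeros for $d=2$ and $n^{5/3}$ for $d=3$ [10]. Schäfer, Sullivan and Owhadi [11] obtained nearly linear incomplete factorizations from multiscale orderings. Their factors act through triangular solves and are not preconditioners of the present type.

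Several ideas below are borrowed. The description of iterative methods by stopping times goes back to Wessels [12]. The first preconditioner uses screening by coarser points, as in [11]. The second is modelled on the online selection of a monotone subsequence [13]. The change of measure in Theorem 3.1 is the one underlying the Donsker–Varadhan formula [14].

## 2. Materials and Methods

Let $P$ be admissible and split $\bar A=PA=\bar D-\bar L-\bar U$ into its diagonal and triangular parts. Then $\bar D\le I$. Also $\bar A$ is a nonsingular $M$-matrix, because $\bar A(A^{-1}\mathbf 1)=P\mathbf 1>0$. The two iteration matrices of [3] are

$$G_1=(I-\omega\bar L)^{-1}[I-\omega\bar D+\omega\bar U],\qquad G_2=(\bar D-\omega\bar L)^{-1}[(1-\omega)\bar D+\omega\bar U]. \tag{2}$$

Put $Q_L=\bar D^{-1}\bar L$ and $Q_U=\bar D^{-1}\bar U$. The Jacobi and Gauss–Seidel matrices of $\bar A$ are

$$Q=Q_L+Q_U,\qquad G=(I-Q_L)^{-1}Q_U. \tag{3}$$

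Let $V_i=\{j:P_{ij}\ne0\}$ and $s_i=|V_i|$, so that $\operatorname{nnz}(P)=\sum_is_i$. Principal submatrices are written $B[V]$.

**The elliptic matrices.** Let $d\ge2$, $\Omega=\{1,\dots,m\}^d$ and $n=m^d$. Give each edge of $\mathbb Z^d$ a coefficient $\gamma_{xy}=\gamma_{yx}\in[1,\kappa]$, and set $\gamma_{xy}=0$ for other pairs. No smoothness is assumed. Define

$$\gamma_x=\sum_{y\in\mathbb Z^d}\gamma_{xy},\qquad B_{xy}=\gamma_{xy}/\gamma_x\quad(x,y\in\Omega). \tag{4}$$

Positive constants $c,C$, and those implied by $\asymp$, depend only on $d$ and $\kappa$. The size $m$ is assumed larger than such a constant, and $|\cdot|$ is the maximum norm on $\mathbb Z^d$.

Two quantities are studied. In both, $P$ ranges over admissible matrices, the ordering of the unknowns is arbitrary, $0<\omega\le1$, and $\rho$ is the spectral radius of either matrix in (2):

$$\delta(s)=\sup\{1-\rho:\operatorname{nnz}(P)\le sn\},\qquad \nu=\min\{\operatorname{nnz}(P):\rho\le\tfrac12\}. \tag{5}$$

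**Rows defined by stopping sets.** Let $X_t$ be the random walk on $\mathbb Z^d$ with transition probabilities $\gamma_{xy}/\gamma_x$. For $i\in\Omega$, choose $\Gamma_i\subset\mathbb Z^d\setminus\{i\}$ with finite complement. Take as row $i$ of $P$ the $i$th row of $A[\Omega\setminus\Gamma_i]^{-1}$, extended by zeros and divided by its diagonal entry. Then $P$ is admissible.

Let $\sigma$ be the hitting time of $\Gamma_i$, and $\tau\le\sigma$ the exit time from $\Omega\setminus\Gamma_i$. The Neumann series gives

$$Q_{ij}=\mathbb P_i(X_\tau=j),\qquad (Qf)_i\le\mathbb E_if(X_\sigma)\quad\text{for } f\ge0\text{ on }\mathbb Z^d. \tag{6}$$

Define

$$t_k=\begin{cases}(k+1)4^k,&d=2,\\ 2^{dk},&d\ge3,\end{cases}\qquad r_k=\beta\lceil\sqrt{t_k}\,\rceil,\qquad \varepsilon=2^{-d-1}, \tag{7}$$

where the integer $\beta$ is fixed in Lemma 3.3. Given cosets $H_j$ of $(2^j\mathbb Z)^d$ for $0\le j\le k$, put $R_k=r_k$, $R_{j-1}=R_j+2r_j$, and

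$$\Sigma(i,k)=\bigcup_{j=0}^k\{y\in H_j:|y-i|\ge R_j\}. \tag{8}$$

A walk that misses the coarse grid is thus offered finer and finer grids as it moves away from $i$. Both preconditioners below depend on an integer $M\ge1$.

**The first preconditioner** $(d=2,3)$. Take $H_j=(2^j\mathbb Z)^d$, and let $k(x)$ be the largest $j\le M$ with $x\in H_j$. With $k=k(i)$, set

$$\Gamma_i=\Sigma(i,k)\cup H_{k+1}\quad(k<M),\qquad \Gamma_i=\Sigma(i,M)\quad(k=M). \tag{9}$$

**The second preconditioner** $(d\ge4)$. Let $N=t_M=2^{dM}$. Let $b_j(x)\in\{0,\dots,2^d-1\}$ encode the binary digits of weight $2^j$ of the coordinates of $x$ modulo $2^M$. Give $x$ the colour

$$\chi(x)=\sum_{j=0}^{M-1}b_j(x)\,2^{d(M-1-j)}\in\{0,\dots,N-1\}. \tag{10}$$

The cosets of $(2^j\mathbb Z)^d$ correspond to consecutive blocks of $2^{d(M-j)}$ colours. For each $i$ and $j$, let $H_j$ be the coset whose block cyclically precedes the block containing $\chi(i)$. Set $\Gamma_i=\Sigma(i,M)$, and order the unknowns by increasing colour.

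## 3. Convergence Analysis

Two known results are recalled first.

**Lemma 3.1** (Varga [15]). If $\bar A^{-1}\ge0$ and $\bar A=M_1-N_1=M_2-N_2$ are regular splittings with $N_1\le N_2$, then $\rho(M_1^{-1}N_1)\le\rho(M_2^{-1}N_2)<1$.

Hence $\rho(G)\le\rho(G_1),\rho(G_2),\rho(Q)$ for $0<\omega\le1$. Since $G=G_2$ at $\omega=1$, only $G$ matters in (5).

For $\varrho>0$, consider the inequality

$$(Q_L+\varrho^{-1}Q_U)v\le v,\qquad v>0. \tag{11}$$

It implies $Gv\le\varrho v$, and so $\rho(G)\le\varrho$. Conversely, if $\rho(G)<\varrho$, it holds with $v=(I-G/\varrho)^{-1}(I-Q_L)^{-1}\mathbf 1$.

**Lemma 3.2** (Delmotte [16]; see also [17, Chapter 6]). For $t\ge1$, the probabilities $p_t(x,y)=\mathbb P_x(X_t=y)$ satisfy

$$p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}.$$

If $|x-y|\le\sqrt t/d$, then $p_t(x,y)+p_{t+1}(x,y)\ge ct^{-d/2}$.

**Lemma 3.3.** The following hold for every starting point $x$.

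(i) For finite nonempty $V$, $\ \mathbb P_x(X_0,\dots,X_t\in V)\le2\exp(-ct/|V|^{2/d})$.

(ii) For $d=2$, $\ \mathbb P_x(X_1,\dots,X_t\ne x)\le C/\log(t+2)$.

(iii) The integer $\beta=\beta(d,\kappa)$ can be chosen so that two bounds hold for all $k$. The walk reaches distance $r_k$ from $x$ within $t_k$ steps with probability at most $1/2$. If $H$ is a coset of $(2^k\mathbb Z)^d$ or $(2^{k+1}\mathbb Z)^d$, it reaches that distance without an earlier visit to $H$ with probability at most $\varepsilon$.

*Proof.* (i) By Lemma 3.2, $\mathbb P_x(X_u\in V)\le1/2$ for $u=\lceil C|V|^{2/d}\rceil$. Iterate this bound.

(ii) Decomposing at the last visit to $x$ up to time $t$ shows that the probability is at most $1/\sum_{u\le t}p_u(x,x)$. Now apply Lemma 3.2.

(iii) Lemma 3.2 gives $\mathbb E_x|X_u-x|^2\le Cu$. Suppose the walk reaches distance $r$ by time $t$. Then $X_t$ is at distance at least $r/2$ either from $x$ or from the first point at distance $r$. By Chebyshev's inequality and the strong Markov property,

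$$\mathbb P_x\big(\max_{u\le t}|X_u-x|\ge r\big)\le Ct/r^2. \tag{12}$$

Let $H$ be a coset of $(2^k\mathbb Z)^d$ and $T=16d^2t_k$. By the lower bound in Lemma 3.2, the expected number of visits to $H$ during $[T,2T]$ is at least $cT2^{-dk}$. By the upper bound and (7), the expected number of visits in $2T$ steps from any point is at most

$$1+C\sum_{u=1}^{2T}(u^{-d/2}+2^{-dk})\le CT2^{-dk}.$$

So $H$ is hit within $2T$ steps with probability at least $c$, and is missed for $2aT$ steps with probability at most $(1-c)^a$. Since $t_{k+1}\le Ct_k$, the assertion follows from (12) by choosing first $a$ and then $\beta$ large. ∎

For $x\in\Omega$, let $h_x$ be $m^2$ plus the expected exit time from $\Omega$. By Lemma 3.3(i),

$$m^2\le h\le C_1m^2. \tag{13}$$

**Lemma 3.4.** Let $\Gamma_i=\Sigma(i,k)$ and $k^*=k$. Alternatively, let $\Gamma_i=\Sigma(i,k)\cup H_{k+1}$ with $i\notin H_{k+1}$, and $k^*=k+1$. Let $J\le k^*$ be the largest index with $X_\sigma\in H_J$. Then:

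(i) $\mathbb P_i(J\le j)\le\varepsilon^{k^*-j}$ for $0\le j\le k^*$.

(ii) $s_i\le\min(n,Ct_k^{d/2})$. For $d=3$, row $i$ of $\bar A$ has at most $Ct_k$ nonzeros.

(iii) $(h-Qh)_i\ge0$. If $k^*=k$ and $t_k\le m^2$, then $(h-Qh)_i\ge t_k/2$.

*Proof.* (i) For $j\le k$, let $\mathcal E_j$ be the event that the walk reaches distance $R_j$ from $i$ by time $\sigma$. It contains the event $J\le j$.

For $\mathcal E_{j-1}$ to occur, $\mathcal E_j$ must occur and the walk must then reach distance $R_j+r_j$. From there it must travel a distance $r_j$ without first meeting $H_j$. Hence $\mathbb P_i(\mathcal E_{j-1})\le\varepsilon\,\mathbb P_i(\mathcal E_j)$ by Lemma 3.3(iii). If $k^*=k+1$, the same lemma gives $\mathbb P_i(\mathcal E_k)\le\varepsilon$.

(ii) Since $H_0=\mathbb Z^d$, the walk stops within distance $R_0\le Cr_k$. This bounds $s_i$.

Let $d=3$. The off-diagonal nonzeros of row $i$ of $\bar A$ lie at points of $\Gamma_i$ within distance $R_0$ of $i$. Because $R_0-R_j\le Cr_j$, the $j$th set in (8) contributes at most $Cr_k^2r_j8^{-j}\le Ct_k2^{-3j/2}$ such points. The coset $H_{k+1}$ contributes at most $Cr_k^38^{-k}\le Ct_k$.

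(iii) By the Markov property, $(h-Qh)_i=\mathbb E_i\tau+m^2\,\mathbb P_i(X_\tau\notin\Omega)$. If $k^*=k$, then $\sigma>t_k$ with probability at least $1/2$. On that event either $\tau>t_k$ or $X_\tau\notin\Omega$. ∎

The next definitions apply to any system (1) that is *symmetrizable*, meaning that $\gamma_iB_{ij}=\gamma_jB_{ji}$ for some positive numbers $\gamma_i$.

Call an index set $\Lambda$ a *test set* for $P$ if $B[\Lambda]$ is irreducible and $\Lambda\not\subset V_i$ for every $i\in\Lambda$. Let $\mu=\rho(B[\Lambda])$, and let $\phi>0$ be its right eigenvector, scaled so that the numbers $\pi_i=\gamma_i\phi_i^2$ sum to one. For $i\in\Lambda$ put

$$K_i=\big(I-\mu^{-1}B[V_i\cap\Lambda]\big)^{-1},\qquad T_i=\frac{(K_i\phi)_i}{\phi_i},\qquad E_i=\frac{T_i}{(K_i)_{ii}}, \tag{14}$$

with $\phi$ restricted to $V_i\cap\Lambda$. The inverse exists and is nonnegative because $\rho(B[V_i\cap\Lambda])<\mu$. These quantities depend on $P$ only through its pattern.

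**Lemma 3.5.** For the matrices (4) there are constants $c_0\in(0,1)$ and $\ell_0$ with the following property. Let $P$ be admissible, let $\mathcal C\subset\Omega$ be a cube of side $\ell\ge\ell_0$, and let $Y=\{i\in\mathcal C:s_i>c_0\ell^d\}$. Suppose $|Y|\le\ell^{d-2}$ if $d\ge3$, and $|Y|\le\log\ell$ if $d=2$. Then there is a test set $\Lambda\subset\mathcal C\setminus Y$ with

$$\log\frac1\mu\le\frac C{\ell^2},\qquad \pi_iE_i\le\frac{C\,e(s_i)}{\ell^d},\qquad \pi_iT_iE_i\le\frac{C\,s_i^{2/d}e(s_i)}{\ell^d}. \tag{15}$$

Here $e(s)=s^{2/d}$ for $d\ge3$ and $e(s)=s/\log(1+s)$ for $d=2$.

*Proof.* Call $\sum\gamma_{xy}(f_x-f_y)^2$, summed over edges, the energy of $f$. The function $f_0(x)=\operatorname{dist}(x,\mathbb Z^d\setminus\mathcal C)/\ell$ has energy at most $C\ell^{d-2}$.

For $z\in Y$ define a cutoff $f_z$. If $d\ge3$, let it be $0$ at $z$ and $1$ elsewhere; its energy is at most $C$. If $d=2$, let

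$$f_z(x)=\min\big(1,\ \log(1+|x-z|)/\log\sqrt\ell\,\big),$$

which has energy at most $C/\log\ell$.

Let $f$ be the minimum of $f_0$ and all the $f_z$. It is supported in $\mathcal C\setminus Y$. Its energy is at most the sum of their energies, hence at most $C\ell^{d-2}$. It differs from $f_0$ at $o(\ell^d)$ points, so $\sum\gamma_xf_x^2\ge c\ell^d$. By Rayleigh's principle, some connected component $\Lambda$ of $\mathcal C\setminus Y$ has $\log(1/\mu)\le C/\ell^2$. This constant does not depend on $c_0$.

With $t=\ell^2$, Lemma 3.2 gives

$$\mu^t\phi_x\le\sum_{y\in\Lambda}p_t(x,y)\phi_y\le\Big(\sum_{y\in\Lambda}p_t(x,y)\phi_y^2\Big)^{1/2}\le C\ell^{-d/2}.$$

Thus $\phi\le C\ell^{-d/2}$.

For $i\in\Lambda$ one has $s_i^{2/d}\le c_0^{2/d}\ell^2$. Choose $c_0$ so small that $\log(1/\mu)$ is at most a quarter of the decay rate $c/s_i^{2/d}$ in Lemma 3.3(i). Then $\rho(B[V_i])<\mu$, so $\Lambda$ is a test set. Moreover,

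$$(K_i\mathbf 1)_i\le\sum_{t\ge0}\mu^{-t}\,\mathbb P_i(X_0,\dots,X_t\in V_i)\le Cs_i^{2/d}.$$

Decomposing paths at their last visit to $i$ gives

$$\frac{(K_i\mathbf 1)_i}{(K_i)_{ii}}\le\sum_{t\ge0}\mu^{-t}\,\mathbb P_i(X_1,\dots,X_t\in V_i\setminus\{i\})\le C\,e(s_i).$$

For $d\ge3$ the last inequality follows from the preceding display. For $d=2$, apply Lemma 3.3(ii) to the first half of the path and Lemma 3.3(i) to the second half. The sum is then at most $C\sum_te^{-ct/s_i}/\log(t+2)\le Ce(s_i)$.

Finally, $\pi_iE_i=\gamma_i\phi_i(K_i\phi)_i/(K_i)_{ii}$ and $\pi_iT_iE_i=\gamma_i(K_i\phi)_i^2/(K_i)_{ii}$, so (15) follows. ∎

The first theorem limits every admissible preconditioner. The second analyses the two constructions. The last two combine these bounds.

**Theorem 3.1.** Let (1) be symmetrizable, let $P$ be admissible, and let $\Lambda$ be a test set. Let $Z\subset\Lambda$ satisfy $\eta:=\sum_{i\in Z}\pi_iE_i<1$. Then, in every ordering,

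$$\log\frac1{\rho(G)}\ \le\ \frac{2\log(1/\mu)}{(1-\eta)^2}\sum_{i\in\Lambda\setminus Z}\pi_iT_iE_i. \tag{16}$$

*Proof.* Each row of $P$ is read as a rule for stopping a walk. A Gauss–Seidel sweep follows these rules until the index increases. Symmetrizability will show that such increases cannot be rare.

*Step 1: stopping rules.* The matrix $W_{xy}=B_{xy}\phi_y/(\mu\phi_x)$ on $\Lambda$ is stochastic and irreducible, and $\pi_xW_{xy}=\pi_yW_{yx}$.

Fix $i\in\Lambda$. Let $p$ and $q$ be the $i$th rows of $\bar D^{-1}P$ and $Q$, and let $\mathbf e_i$ be the $i$th unit row. Then $z:=p+q=\mathbf e_i+pB$. Let $\Theta$ be diagonal with entries $\theta_x=p_x/z_x$, taken as $0$ when $z_x=0$. Then $\theta_i=1$, and $\theta_x=0$ outside $V_i$. Since $z=\mathbf e_i+z\Theta B$ and $\rho(\Theta B)<1$,

$$q=\mathbf e_i\sum_{t\ge0}(\Theta B)^t(I-\Theta). \tag{17}$$

Run the chain $W$ from $i$, continuing at $x$ with probability $\theta_x$ and stopping otherwise. Let $\zeta$ be the number of steps and $\xi$ the final position. Since $\Lambda\not\subset V_i$, the mean $\tau_i=\mathbb E_i\zeta$ is finite. Let $o_i(x)$ be the expected number of steps taken from $x$, let $g_i=o_i(i)$, and let $\tilde Q_{ij}=\mathbb P_i(\xi=j)$. Then $\tilde Q$ is stochastic with zero diagonal, and

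$$o_i(I-W)=\mathbf e_i-\mathbf e_i\tilde Q. \tag{18}$$

The ratio $\tau_i/g_i$ is the expected number of steps until the chain stops or returns to $i$. Neither it nor $\tau_i$ decreases when $\theta$ is raised to $1$ on $V_i$. Therefore

$$\tau_i\le T_i,\qquad \tau_i/g_i\le E_i. \tag{19}$$

Choose a row $w\ge0$ with $w\tilde Q=w$ and $\sum_iw_i\tau_i=1$. By (18), $\sum_iw_io_i$ is a stationary probability vector of $W$. Hence

$$\sum_iw_io_i=\pi,\qquad w_ig_i\le\pi_i. \tag{20}$$

Let $F=\sum_{i<j}w_i\tilde Q_{ij}$, the rate at which the index increases.

*Step 2: the spectral radius in terms of $F$.* Take $\varrho>\rho(G)$ and $v$ as in (11). Keeping only the paths inside $\Lambda$ in (17) gives

$$Q_{ij}\ge\frac{\phi_i}{\phi_j}\,\mathbb E_i[\mu^\zeta;\ \xi=j].$$

With $y_i=\log(v_i/\phi_i)$, inequality (11) and Jensen's inequality give

$$y_i\ \ge\ \tau_i\log\mu+\mathbb P_i(\xi>i)\log(1/\varrho)+(\tilde Qy)_i.$$

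Multiply by $w_i$ and sum. The terms in $y$ cancel, leaving

$$F\log(1/\varrho)\le\log(1/\mu). \tag{21}$$

*Step 3: a lower bound for $F$.* Number $\Lambda$ as $1,\dots,l$ in the given order. Define rows $a$, $u^{(i)}$ and $r^{(i)}$, for $1\le i\le l+1$, by

$$a_j=\sum_{k<j}w_k\tilde Q_{kj},\qquad u^{(i)}=\sum_{k\ge i}w_ko_k,\qquad r^{(i)}=a-u^{(i)}(I-W).$$

By (18),

$$r^{(i)}_j=\sum_{k<j}w_k\tilde Q_{kj}+\sum_{k\ge i}w_k\tilde Q_{kj}-w_j\mathbf 1_{\{j\ge i\}}.$$

Since $w\tilde Q=w$ and $\tilde Q_{ii}=0$, it follows that $r^{(i)}\ge0$ and $r^{(i+1)}_i=w_i$.

Right multiplication by $I-W$ is self-adjoint for $\langle f,f'\rangle=\sum_xf_xf'_x/\pi_x$. Also $u^{(1)}=\pi$ and $u^{(l+1)}=0$. The following sum therefore telescopes:

$$\sum_{i=1}^l\big\langle u^{(i)}-u^{(i+1)},\,r^{(i)}+r^{(i+1)}\big\rangle=2\langle\pi,a\rangle-\langle\pi,\pi(I-W)\rangle=2F.$$

Both vectors in each inner product on the left are nonnegative. Keeping only coordinate $i$ of the $i$th term gives

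$$\sum_iw_i^2g_i/\pi_i\le2F. \tag{22}$$

By (19) and (20), $\sum_{i\in Z}w_i\tau_i\le\eta$. The Cauchy–Schwarz inequality, (19) and (22) now give

$$(1-\eta)^2\le\Big(\sum_{i\notin Z}w_i\tau_i\Big)^2\le2F\sum_{i\notin Z}\pi_iT_iE_i.$$

Insert this in (21) and let $\varrho$ decrease to $\rho(G)$. ∎

**Theorem 3.2.** Let $A$ be given by (4).

(i) Let $M$ be the least integer with $2^M>m$. The first preconditioner has $\rho(G)\le1/2$ in every ordering. It has at most $Cn\log^2n$ nonzeros for $d=2$, and at most $Cn^{4/3}$ for $d=3$.

(ii) Let $t_M\le m^2$. The first preconditioner has $1-\rho(G)\ge ct_M/m^2$ in every ordering. It has at most $CnM^2$ nonzeros for $d=2$, and at most $Cn\sqrt{t_M}$ for $d=3$.

(iii) Let $d\ge4$ and $N=t_M\le m^2$. In the colour ordering, the second preconditioner has $\rho(G)\le1/(1+\lambda)$, where $\lambda=\min\big(1,N^2/(16C_1m^2)\big)$. It has at most $CnN^{d/2}$ nonzeros.

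*Proof.* In the first preconditioner, at most $n2^{-dk}$ points of $\Omega$ have $k(i)=k$. By Lemma 3.4(ii),

$$\operatorname{nnz}(P)\le C\sum_{k=0}^Mn2^{-dk}\min(n,t_k^{d/2}).$$

For $d=2$ the terms are at most $n(k+1)$. For $d=3$ they equal $n\min(\sqrt{t_k},\,m^3/t_k)$ and form two geometric series, which meet at $t_k\asymp m^2$. This proves the counts in (i) and (ii). The count in (iii) is immediate from Lemma 3.4(ii).

Put $v(x)=4^{M-k(x)}$, and recall that $\varepsilon\le1/8$. If $k=k(i)<M$, then (6) and Lemma 3.4(i) give

$$\frac{(Qv)_i}{v_i}\le\frac14+\sum_{j\le k}8^{-(k+1-j)}4^{k-j}\le\frac12. \tag{23}$$

If $k(i)=M$, then $v_i=1$ and $(Qv)_i\le\sum_{j\le M}2^{-(M-j)}\le2$.

(i) No point of $\Omega$ has $k(i)=M$. So (23) gives $\rho(G)\le\rho(Q)\le1/2$.

(ii) Put $u=h+t_Mv/4$. The bounds on $Qv$ and Lemma 3.4(iii) give $u-Qu\ge t_Mv/8$ at every point. By (13), $u\le Cm^2v$. Hence $Qu\le(1-ct_M/m^2)u$.

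(iii) Fix $i$, and define $\Delta\in\{1,\dots,N\}$ by $\Delta\equiv\chi(i)-\chi(X_\sigma)\pmod N$. If $X_\sigma\in H_j$, then $\Delta\le2\cdot2^{d(M-j)}$. By Lemma 3.4(i),

$$\mathbb E_i\Delta\le2\sum_{j\le M}(2^d\varepsilon)^{M-j}\le4.$$

Let $f=N-1-\chi$, and let $\mathcal W$ be the event $\chi(X_\sigma)\ge\chi(i)$. Then

$$f(X_\sigma)=f(i)+\Delta-N\mathbf 1_{\mathcal W},$$

and in particular $f(X_\sigma)\le\Delta$ on $\mathcal W$. Let $\alpha$ be the probability that $\mathcal W$ occurs and $X_\tau\in\Omega$.

Put $u=h+Nf/16$. Lemma 3.4(iii) gives

$$(Qu)_i\le u_i-\frac N2+\frac N{16}(4-N\alpha).$$

In the colour ordering, only outcomes in $\mathcal W$ contribute to $Q_U$. Hence

$$(Q_Uu)_i\le C_1m^2\alpha+N/4.$$

By the choice of $\lambda$, these inequalities give $Qu+\lambda Q_Uu\le u$. This is (11) with $\varrho=1/(1+\lambda)$. ∎

**Theorem 3.3.** For the matrices (4) and every $s\ge1$,

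$$\delta(s)\asymp\min\Big(1,\frac{s^2}{m^2}\Big)\quad(d=3),\qquad \delta(s)\asymp\min\Big(1,\frac{s^{4/d}}{m^2}\Big)\quad(d\ge4). \tag{24}$$

For $d=2$,

$$c\min\big(1,e^{c\sqrt s}/m^2\big)\le\delta(s)\le e^{Cs}/m^2. \tag{25}$$

*Proof.* For the lower estimates, use Theorem 3.2(ii) or (iii). Take the largest $M$ for which $t_M\le m^2$ and the stated count is at most $sn$, and note that $t_{M+1}\le Ct_M$. If there is no such $M$, then $s\le C$. In that case $P=I$ suffices, because $h-Bh\ge\mathbf 1$ and (13) give $1-\rho(B)\ge c/m^2$.

For the upper estimates, let $\sum_is_i\le sn$ and take $\mathcal C=\Omega$ in Lemma 3.5. Then $|Y|\le s/c_0$. If the hypothesis on $|Y|$ fails, then $s>c_0m^{d-2}$ for $d\ge3$, or $s>c_0\log m$ for $d=2$. The estimates then follow from $\delta(s)\le1$.

Otherwise (15) and (16) apply. Whenever $n^{-1}\sum_{i\in Z}e(s_i)$ is below a small constant, they give

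$$1-\rho(G)\le\frac C{m^2}\cdot\frac1n\sum_{i\in\Lambda\setminus Z}s_i^{2/d}e(s_i). \tag{26}$$

Let $a$ be a large constant.

- For $d\ge4$, take $Z=\emptyset$. By concavity, $n^{-1}\sum_is_i^{4/d}\le s^{4/d}$.
- For $d=3$, take $Z=\{i\in\Lambda:s_i>(as)^3\}$. Then $n^{-1}\sum_Zs_i^{2/3}\le1/a$ and $n^{-1}\sum_{\Lambda\setminus Z}s_i^{4/3}\le as^2$.
- For $d=2$, take $Z=\{i\in\Lambda:s_i>e^{as}\}$. Then $n^{-1}\sum_Ze(s_i)\le1/a$, and the average in (26) is at most $Cse^{as}$.

In each case (26) gives the stated estimate. ∎

**Theorem 3.4.** For the matrices (4), the least number of nonzeros of an admissible preconditioner giving $\rho\le1/2$ with $0<\omega\le1$ satisfies

$$\nu\asymp\begin{cases}n\log^2n,&d=2,\\ n^{4/3},&d=3,\\ n^{3/2},&d\ge4.\end{cases} \tag{27}$$

*Proof.* The upper bounds follow from Theorem 3.2(i), and from Theorem 3.2(iii) with $N\asymp m$ large enough that $\lambda=1$.

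For $d\ge3$, (24) shows that $\rho\le1/2$ requires $s\ge cm$ if $d=3$, and $s\ge cm^{d/2}$ if $d\ge4$. These are the required lower bounds.

Let $d=2$ and $\rho(G)\le1/2$. Put $\psi(x)=x^2/\log(1+x)$, an increasing function. Every square $\mathcal C\subset\Omega$ of side $\ell\ge\ell_0$ satisfies

$$\sum_{i\in\mathcal C}\psi\big(\min(s_i,\ell^2)\big)\ge c\ell^4. \tag{28}$$

Indeed, if $|Y|>\log\ell$ in Lemma 3.5, the points of $Y$ alone contribute at least $\psi(c_0\ell^2)\log\ell\ge c\ell^4$. Otherwise (15) and (16), with $Z=\emptyset$, give $\log2\le C\ell^{-4}\sum_{i\in\mathcal C\setminus Y}\psi(s_i)$.

Take $\ell=2^k$ with $\ell_0\le2^k\le m$. Summing (28) over $\lfloor m/\ell\rfloor^2$ disjoint squares gives

$$\sum_{i\in\Omega}k\,4^{-k}\psi\big(\min(s_i,4^k)\big)\ge c\,nk. \tag{29}$$

For every $x\ge1$,

$$\sum_{k\ge1}k\,4^{-k}\psi\big(\min(x,4^k)\big)\le C\sum_{4^k\le x}4^k+\psi(x)\sum_{4^k>x}k\,4^{-k}\le Cx.$$

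Summing (29) over $k$ therefore gives $\sum_is_i\ge cn\log^2m$. ∎

The same lower bounds hold with any fixed $\rho_0<1$ in place of $1/2$, with constants that also depend on $\rho_0$.

**Corollary 3.1.** Let (1) be irreducible and symmetrizable. Let $P$ be admissible with a zero in every row, and take $\Lambda$ to be the whole index set in (14). Then, in every ordering and for $0<\omega\le1$,

$$\rho(G_1),\ \rho(G_2)\ \ge\ \rho(B)^{\,2\sum_i\pi_iT_iE_i}. \tag{30}$$

*Proof.* Apply Theorem 3.1 with $Z=\emptyset$, and then Lemma 3.1. ∎

For $P=I$ one has $T_i=E_i=1$, and (30) is Varga's bound. Equality then holds for consistently ordered matrices at $\omega=1$, so the factor $2$ is sharp.

To compare costs, define the work

$$\mathrm{Work}=\operatorname{nnz}(P)+\frac{\operatorname{nnz}(\bar A)}{1-\rho}.$$

This measures the cost of forming $Pb$ and of gaining one digit at the asymptotic rate. It excludes the construction of $P$ and $\bar A$. The matrices (4) are consistently ordered in the natural ordering and have $1-\rho(B)\asymp m^{-2}$. So optimal SOR without preconditioning has work of order $nm=n^{1+1/d}$ [7].

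**Corollary 3.2.** For the matrices (4), consider the infimum of the work over admissible $P$, all orderings and $0<\omega\le1$.

(i) For $d=2$ it is at most $Cn\log^2n$.

(ii) For $d=3$ it lies between $cn^{11/9}$ and $Cn^{11/9}(\log n)^{1/3}$.

(iii) For $d\ge4$ it is at least $cn^{1+2/(d+4)}\ge cn^{1+1/d}$.

*Proof.* Part (i) follows from Theorem 3.2(i), because $\operatorname{nnz}(\bar A)\le5\operatorname{nnz}(P)$.

If $\operatorname{nnz}(P)=sn$, the work is at least $n(s+1/\delta(s))$. Minimizing over $s$ with (24) gives the lower bounds in (ii) and (iii).

For $d=3$, Lemma 3.4(ii) shows that the first preconditioner has $\operatorname{nnz}(\bar A)\le CnM$. By Theorem 3.2(ii), its work is at most $Cn(\sqrt{t_M}+Mm^2/t_M)$. Choose $t_M\asymp(m^2\log m)^{2/3}$. ∎

## 4. Numerical Examples

The following examples evaluate (30) analytically.

**Example 4.1.** Take the five-point Laplacian, for which $\mu=\cos\frac{\pi}{m+1}$ and $\phi$ is a product of sines. Take the preconditioner of [3] in the natural numbering. All but $O(m)$ rows have $V_i=\{i,i+1\}$. With $a=1/(4\mu)$, these rows have

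$$K_i=\frac1{1-a^2}\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad \pi_iT_iE_i=\frac{\gamma_i(\phi_i+a\phi_{i+1})^2}{1-a^2}.$$

The other rows contribute $O(1/m)$ to the sum in (30). As $m\to\infty$, that sum tends to

$$\frac{1+1/4}{1-1/4}=\frac53.$$

So the rate $\log(1/\rho)$ is at most $5/3+o(1)$ times that of the ordinary Gauss–Seidel method. This holds for all admissible values in the same positions, every sweep order and every $\omega\in(0,1]$.

**Example 4.2.** Let $B=\mu W$ with $0<\mu<1$. Here $W$ is the normalized adjacency matrix of a regular graph whose second largest eigenvalue is at most a fixed $\lambda\in(0,1)$. Suppose that every row of an admissible $P$ has at most $s\le n/2$ nonzeros. Then $\rho(W[V_i])\le(1+\lambda)/2$, and

$$E_i\le T_i\le\sum_{t\ge0}\min\Big(1,\sqrt s\,\Big(\frac{1+\lambda}2\Big)^t\Big)\le C_\lambda\log(2s).$$

By (30), even a half-full preconditioner improves the Jacobi rate by a factor of at most $O(\log^2n)$.

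Table 1 collects the results for the elliptic matrices.

**Table 1.** Orders of magnitude for the matrices (4), with admissible $P$ and $0<\omega\le1$. The last column refers to unpreconditioned SOR with Young's $\omega$.

| $d$ | Best $m^2(1-\rho)$ with $sn$ nonzeros, capped at $m^2$ | Nonzeros for $\rho\le1/2$ | Least work | Optimal SOR |
|---|---|---|---|---|
| $2$ | between $e^{c\sqrt s}$ and $e^{Cs}$ | $n\log^2n$ | at most $n\log^2n$ | $n^{3/2}$ |
| $3$ | $s^2$ | $n^{4/3}$ | $n^{11/9}$, up to $(\log n)^{1/3}$ | $n^{4/3}$ |
| $\ge4$ | $s^{4/d}$ | $n^{3/2}$ | at least $n^{1+2/(d+4)}$ | $n^{1+1/d}$ |

## 5. Conclusions

Admissible $I+S$ preconditioners have been optimized over all patterns, entries and orderings, for SOR with $0<\omega\le1$ on self-adjoint, uniformly elliptic $(2d+1)$-point problems on a cube. A bounded average number of nonzeros per row never changes the order $m^{-2}$ of the rate. Mesh-independent convergence requires, and is achieved with, an average of order $\log^2n$ nonzeros per row in two dimensions, $n^{1/3}$ in three, and $n^{1/2}$ in all higher dimensions. Apart from set-up cost, the method can beat optimal SOR in order of work in dimensions two and three, and in no higher dimension.

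The lower bounds count the nonzeros of $P$ itself. They do not cover preconditioners stored as products, signed $S$, or $\omega>1$. The gap in (25) remains open.

## REFERENCES

[1] J. P. Milaszewicz, "Improving Jacobi and Gauss-Seidel iterations", Linear Algebra and its Applications, vol. 93, pp. 161–170, 1987.

[2] A. D. Gunawardena, S. K. Jain, L. Snyder, "Modified iterative methods for consistent linear systems", Linear Algebra and its Applications, vol. 154–156, pp. 123–143, 1991.

[3] A. Ndanusa, K. R. Adeboye, "Preconditioned SOR iterative methods for L-matrices", American Journal of Computational and Applied Mathematics, 2012.

[4] T. Kohno, H. Kotakemori, H. Niki, M. Usui, "Improving the modified Gauss-Seidel method for Z-matrices", Linear Algebra and its Applications, vol. 267, pp. 113–123, 1997.

[5] D. Noutsos, M. Tzoumas, "On optimal improvements of classical iterative schemes for Z-matrices", Journal of Computational and Applied Mathematics, vol. 188, pp. 89–106, 2006.

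[6] D. K. Salkuyeh, M. Hasani, F. P. A. Beik, "On the preconditioned AOR iterative method for Z-matrices", arXiv:1106.5087.

[7] D. M. Young, "Iterative methods for solving partial difference equations of elliptic type", Transactions of the American Mathematical Society, vol. 76, pp. 92–111, 1954.

[8] R. S. Varga, "Orderings of the successive overrelaxation scheme", Pacific Journal of Mathematics, vol. 9, pp. 925–939, 1959.

[9] S. V. Parter, M. Steuerwalt, "Block iterative methods for elliptic and parabolic difference equations", SIAM Journal on Numerical Analysis, vol. 19, pp. 1173–1195, 1982.

[10] H. M. Tufo, P. F. Fischer, "Fast parallel direct solvers for coarse grid problems", Journal of Parallel and Distributed Computing, vol. 61, pp. 151–177, 2001.

[11] F. Schäfer, T. J. Sullivan, H. Owhadi, "Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity", arXiv:1706.02205.

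[12] J. Wessels, "Stopping times and Markov programming", Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, 1977.

[13] S. M. Samuels, J. M. Steele, "Optimal sequential selection of a monotone sequence from a random sample", Annals of Probability, vol. 9, pp. 937–947, 1981.

[14] M. D. Donsker, S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle", Proceedings of the National Academy of Sciences USA, vol. 72, pp. 780–783, 1975.

[15] R. S. Varga, Matrix Iterative Analysis, 2nd ed., Springer, Berlin, 2000.

[16] T. Delmotte, "Parabolic Harnack inequality and estimates of Markov chains on graphs", Revista Matemática Iberoamericana, vol. 15, pp. 181–232, 1999.

[17] M. T. Barlow, Random Walks and Heat Kernels on Graphs, Cambridge University Press, Cambridge, 2017.
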